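\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib}

\def\*#1{\boldsymbol{#1}}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}

\title{Variability Bounds for Constrained Max-value Entropy Search \\ via Disjoint Events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constrained Max-value Entropy Search via Information lower BOund (CMES-IBO) selects queries with a Monte Carlo (MC) average over sampled optimal values.
\citet{Takeno2022} proved that each term of this average has variance at most $2$ and that the average concentrates exponentially, with constants independent of the problem.
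In this paper, we give a simpler proof of their theorem.
It rests on the fact that at most one of $n+1$ sampled optimal values can be strictly smaller than all the others.
This fact bounds every moment of an MC term, and both assertions follow.
The proof uses no quantile function, probability integral transform, or sub-exponential norm, and infeasible samples need no separate treatment.
It covers the sequential and parallel settings and gives explicit constants.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec:intro}

Bayesian optimization (BO) uses a probabilistic model to decide where an expensive function should be evaluated next.
In \emph{constrained BO}, the constraints are unknown as well, so the model is uncertain both about the optimal value and about whether any feasible point exists.

Max-value entropy search (MES) \citep{Wang2017} scores a candidate by the mutual information (MI) between its outcome and the optimal value.
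For constrained problems, \citet{Takeno2022} introduced CMES-IBO, which replaces this MI with a lower bound and estimates the bound by Monte Carlo (MC) sampling.
Each sample requires solving a constrained optimization problem, so only a few samples are affordable.
Their main theorem (Theorem~4.1 in that paper) supports the use of few samples through a variance bound and a concentration inequality.
Its proof analyzes the distribution of the optimal value, which has a point mass at $-\infty$, constructs an exponential variable that dominates each MC term, and then invokes the theory of sub-exponential variables.

In this paper, we prove the same theorem without examining the distribution of the optimal value.
An MC term has the form $-\log(1-Z)$, where $Z$ is the probability of improvement (PI) over a sampled optimal value.
We observe that $\EE[Z^n]$ is the common probability of $n+1$ disjoint events.
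The Taylor series of the logarithm then bounds all moments of the MC term, and the classical argument of Bernstein finishes the proof.
Section~\ref{sec:related_work} describes the origins of these ingredients.

This paper makes two contributions:
\begin{enumerate}
 \item We give a short and elementary proof of the full theorem, for sequential and parallel querying.
       The only probability inequalities it quotes are those of Markov and Chebyshev.
 \item The same proof provides the explicit constants $A = 1/2$ and $B = 2$ in the concentration bound, and removes a continuity property of the optimal value on which the earlier argument relies.
\end{enumerate}
The entire proof is contained in Appendix~\ref{sec:proof}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminary}
\label{sec:preliminary}

We follow the notation of \citet{Takeno2022}.
An objective $f$ and constraints $g_1, \dots, g_C$ on $\cX \subset \RR^d$ are modeled by Gaussian processes (GPs), and all probabilities refer to the posterior given the past observations.
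For thresholds $z_1, \dots, z_C \in \RR$, put $\cX_{\rm feasible} \coloneqq \{ \*x \in \cX \mid g_c(\*x) \geq z_c \text{ for all } c \}$.
The \emph{max-value} is the random variable
\[
 f_* \coloneqq \max_{\*x \in \cX_{\rm feasible}} f(\*x) \in [-\infty, \infty),
\]
where the maximum over the empty set is $-\infty$.
For $\*x \in \cX$ and $b \in [-\infty, \infty)$, define
\begin{align*}
 \*h_{\*x} &\coloneqq \bigl(f(\*x), g_1(\*x), \dots, g_C(\*x)\bigr)^\top, &
 \cA_b &\coloneqq (b, \infty) \times (z_1, \infty) \times \dots \times (z_C, \infty), \\
 Z_{\*x}(b) &\coloneqq \Pr(\*h_{\*x} \in \cA_b), &
 \overline{Z}_{\*x}(b) &\coloneqq 1 - Z_{\*x}(b).
\end{align*}
Thus $Z_{\*x}$ is a deterministic function, the PI over the level $b$, and $Z_{\*x}(f_*)$ is its value at a random level.

The MI lower bound and the CMES-IBO acquisition function are
\begin{align}
 L(\*x) \coloneqq \EE\bigl[ - \log \overline{Z}_{\*x}(f_*) \bigr],
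 \qquad
 \alpha^{\rm IBO}(\*x) \coloneqq - \frac{1}{K} \sum_{k=1}^K \log \overline{Z}_{\*x}(f_{*(k)}),
 \label{eq:acq}
\end{align}
where $f_{*(1)}, \dots, f_{*(K)}$ are independent copies of $f_*$.
As in the original theorem, $\*x$ is fixed and the sampling is exact.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Moment Bound via Disjoint Events}
\label{sec:moment}

\subsection{Probability of Improvement over the Max-value}

If $\*h_{\*x} \in \cA_b$, then $\*x$ is feasible and $f_* \geq f(\*x) > b$.
Hence, for every realization and every $b \in [-\infty, \infty)$,
\begin{align}
 \*h_{\*x} \in \cA_b \quad \Longrightarrow \quad f_* > b.
 \label{eq:key}
\end{align}
This implication is also the starting point of \citet{Takeno2022}.
It is the only property of the model that we use.

\begin{lem}
 \label{lem:PI}
 For every $\*x \in \cX$ and every integer $n \geq 1$,
 \[
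  \EE\bigl[ Z_{\*x}(f_*)^n \bigr] \leq \frac{1}{n+1}.
 \]
\end{lem}

The proof is in Appendix~\ref{sec:proof-lemma}.
To interpret the lemma, draw $n+1$ constrained problems independently from the posterior.
Call a problem \emph{beaten} if, in each of the other $n$ problems, $\*x$ satisfies the constraints strictly and has a value above the max-value of that problem.
Each problem is beaten with probability $\EE[Z_{\*x}(f_*)^n]$.
A beaten problem has the strictly smallest max-value, so at most one problem is beaten.

\subsection{Parallelization}
\label{sec:parallel}

In parallel querying, fix the inputs $\*x^{(1)}, \dots, \*x^{(q)}$ already in the batch, and let $\cH_q \coloneqq (\*h_{\*x^{(1)}}, \dots, \*h_{\*x^{(q)}})$.
The function $Z_{\*x}(b)$ is replaced with $Z_{\*x}(b \mid \cH_q) \coloneqq \Pr(\*h_{\*x} \in \cA_b \mid \cH_q)$.
The expectation and the $K$ independent samples in \eqref{eq:acq} are then taken over the pair $(f_*, \cH_q)$.

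Since \eqref{eq:key} holds for every realization, Lemma~\ref{lem:PI} applies to the conditional distribution of $(\*h_{\*x}, f_*)$ given $\cH_q$.
Averaging over $\cH_q$ yields
\begin{align}
 \EE\bigl[ Z_{\*x}(f_* \mid \cH_q)^n \bigr] \leq \frac{1}{n+1}.
 \label{eq:PI-parallel}
\end{align}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Analysis}
\label{sec:analysis}

We now state the theorem and then compare its two proofs.

\subsection{Variance and Concentration Bounds}

\begin{theo}[\citealp{Takeno2022}, with explicit constants]
 \label{theo:main}
 Let $\*x \in \cX$ and $K \geq 1$.
 Then $\VV[ - \log \overline{Z}_{\*x}(f_*) ] \leq 2$, and for every $\xi \geq 0$,
 \[
  \Pr\bigl\{ |\alpha^{\rm IBO}(\*x) - L(\*x)| \geq \xi \bigr\} \leq \min\{U_1, U_2\},
 \]
 where
 \[
  U_1 = \frac{2}{K \xi^2},
  \qquad
  U_2 = 2 \exp\biggl[ - A K \min\biggl( \frac{\xi^2}{B^2}, \frac{\xi}{B} \biggr) \biggr],
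  \qquad
  A = \frac{1}{2}, \quad B = 2,
 \]
 and $U_1 = \infty$ when $\xi = 0$.
 The same bounds hold in the parallel setting of Section~\ref{sec:parallel}.
\end{theo}

Appendix~\ref{sec:proof-theorem} derives the theorem from Lemma~\ref{lem:PI}.
The link is that $1/(n+1) = \int_0^1 u^n \,{\rm d}u$.
By the lemma, a power series with nonnegative coefficients, evaluated at $Z_{\*x}(f_*)$, has mean at most its integral over $[0,1]$.
The $m$-th power of $-\log(1-u)$ is such a series, and its integral is $m!$.

The original proof takes $B = 2 + 1/\log 2$ and leaves $A$ as an unspecified absolute constant.
Our exponent is $-K \min(\xi^2/8, \xi/4)$, so the bound also holds for every $B \geq 2$ with $A = B/4$.
This includes the original choice of $B$.

\subsection{Comparison with the Original Proof}
\label{sec:comparison}

Let $F_*$ be the distribution function of $f_*$ and let $\tau \coloneqq \Pr(f_* = -\infty)$.
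Apart from Chebyshev's inequality, the proof of \citet[Appendix~D]{Takeno2022} consists of the following steps.
\begin{enumerate}
 \item[(i)] Deduce $\overline{Z}_{\*x} \geq F_*$ from \eqref{eq:key}.
 \item[(ii)] Compute the distribution of $F_*(f_*)$ through the quantile function, treating the mass $\tau$ separately.
 \item[(iii)] Spread this mass with an auxiliary uniform variable on $(0, \tau)$, and take logarithms to obtain a dominating exponential variable.
 \item[(iv)] Bound the sub-exponential norm of the centered MC term by the triangle inequality for that norm.
 \item[(v)] Quote Bernstein's inequality for sub-exponential variables \citep[Corollary~2.8.3]{Vershynin2018}.
\end{enumerate}
The result quoted in (v) is itself proved by passing from the norm to tails, from tails to moments, and from moments to the moment generating function; see the account in \citet[Section~1]{Pinelis2022}.
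Our proof reaches the moments directly.
It therefore omits (i)--(iv) and keeps only the last part of (v), which we write out in full.

The disjointness argument is also unaffected by ties.
Step (ii) takes $F_*(f_*)$ to be uniform on $(\tau, 1)$ given $f_* \neq -\infty$, which requires $f_*$ to have no point mass in $\RR$.
Such a mass can arise in parallel querying.
For example, let $\cX = \{\*x^{(1)}, \*x^{(2)}\}$, $C = 1$, and $z_1 = 0$, and let the four function values be independent standard normal variables.
Condition on a value of $\cH_1$ for which $\*x^{(1)}$ is feasible.
Then $f_*$ equals the known number $f(\*x^{(1)})$ with probability at least $1/2$, since this happens whenever $\*x^{(2)}$ is infeasible.
The earlier argument can be repaired in such cases, but Lemma~\ref{lem:PI} applies as it stands.
It also applies to correlated GPs and to non-Gaussian models, because they satisfy \eqref{eq:key}.

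%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Related Work}
\label{sec:related_work}

The closest work is \citet{Takeno2022}.
The estimator, the theorem, the implication \eqref{eq:key}, and the choice of the standard exponential distribution as the benchmark are all due to them.
Their lower-bound approach has since been developed for multi-objective problems by \citet{Qing2022} and \citet{Ishikura2025}, and for constrained multi-fidelity multi-objective problems by \citet{Matsumoto2026}.
\citet{Takeno2026} bounds the MC error of a different acquisition function uniformly over the domain.
Its terms lie in $[0,1]$, so Hoeffding's inequality is available, whereas the terms in \eqref{eq:acq} admit no problem-independent upper bound.
We are not aware of another published proof of Theorem~\ref{theo:main}.

Negative logarithms of probabilities also appear in Fisher's method for combining $p$-values.
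\citet{RubinDelanchy2019} bound their mean, their variance, and the upper tail of their sum under a convex-order assumption.
From this viewpoint, steps (ii) and (iii) in Section~\ref{sec:comparison} show that $F_*(f_*)$ is a valid $p$-value.
One could instead quote that fact for general distributions \citep[Section~8.3.4]{Casella2002} and integrate the resulting tail bound.
However, this moves the analysis of the distribution function into the reference, while our argument does not need it.

The general tools in our proof are classical.
That one of $n+1$ exchangeable variables is the strict minimum with probability at most $1/(n+1)$ is the familiar rank argument behind randomization tests \citep{Dwass1957} and conformal prediction \citep{Vovk2005}.
It also gives the folklore identity $\EE[F(Y)^n] = 1/(n+1)$ for a variable $Y$ with a continuous distribution function $F$.
The passage from moments to an exponential bound is Bernstein's argument, in the form with uncentered moments found in \citet[Theorem~2.10]{Boucheron2013}.
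Our contribution is to apply the rank argument to the pairs $(\*h_{\*x}, f_*)$ and to connect it to the estimator through the logarithmic series.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

We derived the variance and concentration bounds of CMES-IBO from the disjointness of $n+1$ equally likely events.
The argument needs only the fact that a feasible value cannot exceed the max-value.
It gives explicit constants and handles infeasible samples, ties, and parallel querying in the same way.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\begin{thebibliography}{99}

\bibitem[Boucheron et~al.(2013)]{Boucheron2013}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\newblock \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
\newblock Oxford University Press, 2013.

\bibitem[Casella and Berger(2002)]{Casella2002}
G.~Casella and R.~L. Berger.
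\newblock \emph{Statistical Inference}.
\newblock Duxbury, second edition, 2002.

\bibitem[Dwass(1957)]{Dwass1957}
M.~Dwass.
\newblock Modified randomization tests for nonparametric hypotheses.
\newblock \emph{The Annals of Mathematical Statistics}, 28(1):181--187, 1957.

\bibitem[Ishikura and Karasuyama(2025)]{Ishikura2025}
M.~Ishikura and M.~Karasuyama.
\newblock Pareto-frontier entropy search with variational lower bound maximization.
\newblock arXiv:2501.19073, 2025.

\bibitem[Matsumoto et~al.(2026)]{Matsumoto2026}
R.~Matsumoto, M.~Ishikura, and M.~Karasuyama.
\newblock A unified information-theoretic approach to constrained multi-fidelity multi-objective Bayesian optimization.
\newblock arXiv:2610.10174, 2026.

\bibitem[Pinelis(2022)]{Pinelis2022}
I.~Pinelis.
\newblock Improved concentration bounds for sums of independent sub-exponential random variables.
\newblock arXiv:2208.06037, 2022.

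\bibitem[Qing et~al.(2022)]{Qing2022}
J.~Qing, H.~B. Moss, T.~Dhaene, and I.~Couckuyt.
\newblock $\{\mathrm{PF}\}^2$ES: Parallel feasible Pareto frontier entropy search for multi-objective Bayesian optimization.
\newblock arXiv:2204.05411, 2022.

\bibitem[Rubin-Delanchy et~al.(2019)]{RubinDelanchy2019}
P.~Rubin-Delanchy, N.~A. Heard, and D.~J. Lawson.
\newblock Meta-analysis of mid-$p$-values: Some new results based on the convex order.
\newblock \emph{Journal of the American Statistical Association}, 114, 2019. arXiv:1505.05068.

\bibitem[Takeno(2026)]{Takeno2026}
S.~Takeno.
\newblock Towards regret guarantees for one-step lookahead Bayesian optimization.
\newblock arXiv:2606.00956, 2026.

\bibitem[Takeno et~al.(2022)]{Takeno2022}
S.~Takeno, T.~Tamura, K.~Shitara, and M.~Karasuyama.
\newblock Sequential and parallel constrained max-value entropy search via information lower bound.
\newblock In \emph{Proceedings of the 39th International Conference on Machine Learning}, PMLR 162:20960--20986, 2022. arXiv:2102.09788.

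\bibitem[Vershynin(2018)]{Vershynin2018}
R.~Vershynin.
\newblock \emph{High-Dimensional Probability: An Introduction with Applications in Data Science}.
\newblock Cambridge University Press, 2018.

\bibitem[Vovk et~al.(2005)]{Vovk2005}
V.~Vovk, A.~Gammerman, and G.~Shafer.
\newblock \emph{Algorithmic Learning in a Random World}.
\newblock Springer, 2005.

\bibitem[Wang and Jegelka(2017)]{Wang2017}
Z.~Wang and S.~Jegelka.
\newblock Max-value entropy search for efficient Bayesian optimization.
\newblock In \emph{Proceedings of the 34th International Conference on Machine Learning}, 2017. arXiv:1703.01968.

\end{thebibliography}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Proofs}
\label{sec:proof}

\subsection{Proof of Lemma~\ref{lem:PI}}
\label{sec:proof-lemma}

Let $(\*h^{(i)}, f_*^{(i)})$, $i = 0, \dots, n$, be independent copies of the pair $(\*h_{\*x}, f_*)$, and let
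\[
 E_i \coloneqq \bigl\{ \*h^{(j)} \in \cA_{f_*^{(i)}} \text{ for all } j \neq i \bigr\}.
\]
Conditioning on $f_*^{(i)}$ and using independence gives $\Pr(E_i) = \EE[Z_{\*x}(f_*)^n]$.
On $E_i$, the implication \eqref{eq:key} for the $j$-th copy gives $f_*^{(j)} > f_*^{(i)}$ for every $j \neq i$.
Hence $E_0, \dots, E_n$ are disjoint, and $(n+1)\,\EE[Z_{\*x}(f_*)^n] \leq 1$.
\qed

\subsection{Proof of Theorem~\ref{theo:main}}
\label{sec:proof-theorem}

Write $Z$ for $Z_{\*x}(f_*)$, or for $Z_{\*x}(f_* \mid \cH_q)$ in the parallel setting, and put $D \coloneqq -\log(1-Z) \geq 0$.
In both settings, the lower bound is $L = \EE[D]$, and the estimator $\alpha$ is the average of $K$ independent copies of $D$.
The tail bound is trivial for $\xi = 0$, so let $\xi > 0$.

For an integer $m \geq 1$, expand $(-\log(1-u))^m = (\sum_{n \geq 1} u^n / n)^m = \sum_{n \geq 1} a_{m,n} u^n$ on $[0,1]$, with value $+\infty$ at $u = 1$.
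All $a_{m,n}$ are nonnegative, so we may integrate term by term.
Lemma~\ref{lem:PI}, or \eqref{eq:PI-parallel} in the parallel setting, gives
\begin{align}
 \EE[D^m]
 = \sum_{n \geq 1} a_{m,n} \EE[Z^n]
 \leq \sum_{n \geq 1} \frac{a_{m,n}}{n+1}
 = \int_0^1 \bigl(-\log(1-u)\bigr)^m {\rm d}u
 = \int_0^\infty t^m e^{-t} \,{\rm d}t
 = m!.
 \label{eq:moments}
\end{align}
In particular, $L$ is finite and $\VV[D] \leq \EE[D^2] \leq 2$.
Chebyshev's inequality now gives the bound $U_1$.

For $|s| \leq 1/2$, the exponential series and \eqref{eq:moments} give
\[
 \EE[e^{sD}] \leq 1 + sL + \sum_{m \geq 2} |s|^m \leq 1 + sL + 2s^2 \leq e^{sL + 2s^2}.
\]
Take $s = \pm\lambda$ with $\lambda \coloneqq \min(\xi/4, 1/2)$.
For either sign, Markov's inequality and independence give
\[
 \Pr\{ \pm(\alpha - L) \geq \xi \}
 \leq e^{-K\lambda\xi} \bigl( \EE[e^{\pm\lambda(D - L)}] \bigr)^K
 \leq e^{-K\lambda(\xi - 2\lambda)}
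 \leq e^{-K\lambda\xi/2}.
\]
Since $\lambda\xi/2 = \frac{1}{2}\min(\xi^2/4, \xi/2)$, adding the two tails gives the bound $U_2$ with $A = 1/2$ and $B = 2$.
\qed

\end{document}
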